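# Tight Complexity of Minibatch Proximal Oracles for Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point SAGA finds the saddle point of an average of $n$ strongly convex-concave functions by solving one component's proximal subproblem at a time. We determine how much is gained if each call may solve the subproblem of any $b$ components jointly. For large condition number $\kappa$ and every $1\le b<n$, the optimal number of calls over all randomized algorithms is $\Theta\big(\frac{\kappa\sqrt{n-b}}{b}\log\frac1\epsilon\big)$. The speed-up is therefore exactly linear in $b$ up to $b=n/2$, and an oracle that omits only one component still needs $\Omega(\frac\kappa n\log\frac1\epsilon)$ calls. We also give tight bounds for small $\kappa$, for ill-conditioned convex minimization and for non-smooth components.

## 1 Introduction

This paper concerns the problem

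$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$

in which every $f_i$ is $L$-smooth and $\mu$-strongly convex-concave. Let $\kappa=L/\mu$.

Palaniappan and Bach [3] brought variance reduction to (1). Luo, Chen, Li, Xie and Zhang [1] then extended Defazio's Point SAGA [2] to it, and obtained $O((n+\kappa\sqrt n)\log(1/\epsilon))$ proximal steps on single components. In their policy evaluation example, the Woodbury identity makes such a step cheap. The same identity handles a sum of several components. This suggests improving the method by solving larger pieces of the problem exactly.

The known lower bounds do not limit this approach. Xie et al. [4] prove $\Omega((n+\kappa)\log(1/\epsilon))$ for linear-span methods. Han et al. [5] prove $\Omega((n+\kappa\sqrt n)\log(1/\epsilon))$ for the larger class of average-smooth sums. Both allow the proximal operator of only one component at a time, as do Woodworth and Srebro [6] for minimization.

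In this paper, a call may return the proximal point of any weighted average of $b<n$ components. We prove that for $\kappa\ge2$ the optimal number of calls is

$$\Theta\left(\frac nb\left(1+\frac{\log(1/\epsilon)}{\log(1+1/\chi)}\right)\right),\qquad \chi=\frac{\kappa\sqrt{n-b}}{n},\tag{2}$$

with absolute constants. For $\chi\ge1$ this equals $\Theta\big(\frac{\kappa\sqrt{n-b}}b\log\frac1\epsilon\big)$, which at $b=1$ is the rate of [1]. For larger $b$ it has three consequences.

- Joint proximal steps give a linear speed-up up to $b=n/2$. Gradient minibatches stop helping at $b\approx\sqrt n$.
- In this range the speed-up is never more than linear. Solving half of the problem exactly in each call saves only a constant factor in the number of passes over the data.
- For $b=n-1$ the cost is still of order $\frac\kappa n\log\frac1\epsilon$, although one call suffices for $b=n$. The hard instance is an ill-conditioned sum whose proper sub-sums are all well conditioned.

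Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, Section 5 extends them, and Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

Write $z=(x,y)$ and $g_i=(\partial_xf_i,-\partial_yf_i)$, and let $z^*$ solve (1). For a strongly convex-concave $F$ with gradient operator $G$, the point $z'=\mathrm{prox}^\gamma_F(z)$ solves $z'+\gamma G(z')=z$. For $\gamma=\infty$ it is the saddle point of $F$. A bar denotes an average, as in $\bar u=\frac1n\sum_iu_i$. Throughout, $1\le b<n$ and

$$N=\lceil n/b\rceil,\qquad \delta=\sqrt{n-b}/n .$$

We keep the assumptions of [1].

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 2.** Every $g_i$ is $L$-Lipschitz.

Assumption 1 makes $g_i$ $\mu$-strongly monotone [1, Lemma 1]. Hence, with $\ell=L^2/\mu$,

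$$\langle g_i(z)-g_i(z^*),z-z^*\rangle\ \ge\ \frac\mu2\|z-z^*\|^2+\frac1{2\ell}\|g_i(z)-g_i(z^*)\|^2.\tag{3}$$

**The oracle.** A *call* specifies a set $S$ with $|S|\le b$, a probability vector $w$ supported in $S$, a step size $\gamma\in[0,\infty]$ and a point $z$. It returns

$$z'=\mathrm{prox}^\gamma_{\sum_iw_if_i}(z),\qquad\text{and}\qquad f_i(z'),\ g_i(z')\quad(i\in S).$$

The choice $\gamma=0$ gives an ordinary gradient minibatch.

Algorithms know $n,b,\mu,L$, and may choose their calls by any measurable randomized rule. No span condition is imposed. The *complexity* is the least $K$ such that some algorithm with at most $K$ calls achieves

$$\|\hat z-z^*\|^2\le\epsilon\|z^0-z^*\|^2$$

with probability at least $2/3$, on every instance in every dimension.

We use the variance formula for sampling without replacement.

**Lemma 1.** For any vectors $\Delta_1,\dots,\Delta_n$ and a uniformly random set $S$ of size $s$,

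$$\mathbb E\Big\|\sum_{i\in S}(\Delta_i-\bar\Delta)\Big\|^2\le\frac{s(n-s)}{n-1}\cdot\frac1n\sum_i\|\Delta_i\|^2 .$$

## 3 Methodology

### 3.1 Point SAGA on random blocks

Grouping components into blocks need not reduce their Lipschitz constant. If the blocks are random, however, grouping does average out the errors in the current gradient table. This benefit can fade as the iterates come to depend on the blocks, so Algorithm 1 redraws them periodically.

> **Algorithm 1** (parameter $\chi>0$).
> Set $\gamma=1/(2N\mu\chi)$ and $M=\lceil2N(1+2\chi)\rceil$. Set $z_i=z^0$ and $u_i=g_i(z^0)$ for all $i$. Each *stage* does the following.
>
> 1. Draw a uniformly random partition $S_1,\dots,S_N$ whose first $N-1$ blocks have size $b$. Let $F_j=\frac Nn\sum_{i\in S_j}f_i$.
> 2. Set $z=\frac1n\sum_iz_i$ and $a_j=\frac Nn\sum_{i\in S_j}(u_i-\bar u)$.
> 3. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$ and repeat $\tau$ times:
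>    - draw $j$ uniformly and set $p=z+\gamma(a_j-\bar a)$;
>    - set $z=\mathrm{prox}^\gamma_{F_j}(p)$ and $a_j=(p-z)/\gamma$;
>    - set $z_i=z$ and $u_i=g_i(z)$ for $i\in S_j$.
>
> The output is $\hat z=\frac1n\sum_iz_i$.

For well-conditioned problems we use a simpler iteration. With $u_i=g_i(z^0)$, a fresh uniformly random set $S$ of size $b$, and $f_S=\frac1b\sum_{i\in S}f_i$, it reads

$$z^{k+1}=\mathrm{prox}^{\gamma_k}_{f_S}\Big(z^k+\frac{\gamma_k}b\sum_{i\in S}(u_i-\bar u)\Big),\qquad\gamma_k=\frac1{\mu(k+\delta)}.\tag{4}$$

### 3.2 Relation to other results

Step 3 is the iteration of [1, 2] applied to blocks. Iteration (4) is the variance-reduced proximal step of Khaled and Jin [7] with decreasing step sizes. A logarithmic denominator like the one in (2) appears in Hannah et al. [8] for minimization with gradients.

The guarantee of [1] on a fixed partition gives a speed-up of $\sqrt b$. So does the minibatch Point SAGA of Condat and Richtárik [9] for minimization, which evaluates $b$ separate proximal operators. Linear-span gradient methods need $\Omega(\kappa\log(1/\epsilon))$ rounds even with full batches [10, 11]. Wang et al. [12] showed that joint proximal steps tolerate arbitrarily large batches in stochastic convex minimization.

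The closest lower bounds come from distributed optimization [13, 14, 15], where each machine computes on its own data. There the assignment of data to machines is fixed. Here the algorithm chooses overlapping sets and their weights adaptively, and we know of no earlier lower bound for this oracle. Table 1 collects the rates.

| Result | Batch size | Calls, divided by $\log(1/\epsilon)$ |
|---|---|---|
| Point SAGA on a fixed partition [1] | $b$ divides $n$ | $O(n/b+\kappa\sqrt{n/b})$ |
| Span methods, gradients only [10, 11] | any | $\Omega(\kappa)$ |
| Span methods [4] | $b=1$ | $\Omega(n+\kappa)$ |
| Span methods, average smoothness [5] | $b=1$ | $\Omega(n+\kappa\sqrt n)$ |
| **This paper, all algorithms** ($\chi\ge1$) | $1\le b<n$ | $\Theta(\kappa\sqrt{n-b}/b)$ |

*Table 1: Bounds for problem (1).*

## 4 Complexity Analysis

### 4.1 Upper bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\ell$ satisfy (3). After $t$ stages with $\chi=\delta\sqrt{\ell/\mu}$, Algorithm 1 has made at most $N+tM$ calls, and

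$$\mathbb E\|\hat z-z^*\|^2\le\Big(1+\frac{L^2}{\ell\mu}\Big)2^{-t}\|z^0-z^*\|^2.$$

For $\ell=L^2/\mu$, the parameter $\chi=\kappa\delta$ is the one in (2).

**Lemma 2.** Let Assumption 1 hold, and let $\frac1n\sum_i\|g_i(z^0)-g_i(z^*)\|^2\le B^2$. Then iteration (4) satisfies $\mathbb E\|z^N-z^*\|^2\le3\delta^2B^2/\mu^2$.

### 4.2 Lower bounds

Our hard instances start at $z^0=0$ and have the form

$$f_i(x,y)=\frac\mu2\|x\|^2-y^\top A_ix-\frac\mu2\|y\|^2-c^\top x,\tag{5}$$

where $A_i$ is real symmetric and $\|A_i\|\le L/2$. Identify $z$ with $x+\mathrm iy$. Then $g_i(z)=(\mu+\mathrm iA_i)z-c$, so both assumptions hold when $\kappa\ge2$. A call at $v$ returns $v'=v$ if $\gamma=0$, and otherwise

$$v'=(\nu+\mathrm iA_w)^{-1}(c+v/\gamma),\qquad \nu=\mu+1/\gamma,\quad A_w=\sum_iw_iA_i.\tag{6}$$

Let $V_0=\mathrm{span}\{c\}$. Given a call with set $S_t$ at a point $v\in V_{t-1}$, let $V_t$ be the complex span of $V_{t-1}$, the vectors $v'$ and $A_iv'$ for $i\in S_t$, and their conjugates. We call any resulting $V_K$ *reachable*. The next lemma reduces arbitrary algorithms to reachable subspaces.

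**Lemma 3.** Fix an instance (5) and a randomized algorithm with $K$ calls. There is a random instance of the form (5), with the same values of $\|A_i\|$ and $\|z^*\|$, on which the following holds with probability at least $9/10$. The algorithm's squared error is at least $\frac12\mathrm{dist}^2(z^*,V_K)$, for some reachable subspace $V_K$ of the fixed instance built from the sets that the algorithm chose.

The proof takes many copies of the instance and rotates them at random. This idea comes from the block Krylov reduction of Chewi et al. [16], and related versions appear in [17, 18].

In both constructions below, $\bar A$ acts as $\theta J$ on a subspace containing $c$. Here $J$ is the adjacency matrix of the path on $\{0,\dots,d\}$, the classical chain behind [10, 11]. The solution is then close to a geometric sequence

$$\mathbf q=(1,q,\dots,q^d),\qquad |q|=r\in(0,1).$$

We write $o(1)$ for terms that vanish as $d\to\infty$, uniformly in the algorithm's choices.

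**A tree, for $b\le n/2$.** Index the coordinates by the words $\omega$ of length at most $d$ over $\{1,\dots,n\}$, and set

$$A_i=\frac L4\sum_{|\omega|<d}\big(e_\omega e_{\omega i}^\top+e_{\omega i}e_\omega^\top\big),\qquad \phi_k=n^{-k/2}\sum_{|\omega|=k}e_\omega.\tag{7}$$

These are truncations of Voiculescu's free semicircular operators [19]. A call can reach the bottom of the tree, but only along a small fraction of its branches. For a set $C$ of letters, let $C^*$ be the set of all words over $C$, including the empty word.

**Lemma 4.** Let $C_1,\dots,C_m$ have size at most $n/2$. Let $\mathcal V$ be spanned by the $e_\omega$ with $\omega$ in the concatenation $C_1^*\cdots C_m^*$. Then

$$\mathrm{dist}\Big(\sum_kq^k\phi_k,\mathcal V\Big)\ge(r^{2m}-o(1))\|\mathbf q\|.$$

**Anticommuting matrices, for $b>n/2$.** When $b=n-1$, one call crosses about $n$ levels of a typical branch, so the tree argument is too weak. Take instead the Jordan–Wigner matrices [20]

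$$E_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)}.$$

They are symmetric, square to $I$ and anticommute. Thus $(\sum_i\alpha_iE_i)^2=\|\alpha\|^2I$ for all real $\alpha$. Set

$$A_i=\theta J\otimes I+\frac L4I\otimes(E_i-\bar E),\qquad\theta=\frac{L\delta}{16}.\tag{8}$$

The second term cancels in the full average. For any admissible $w$, its weighted average has only the eigenvalues $\pm s$, where

$$s=\frac L4\Big\|w-\frac1n\mathbf 1\Big\|\ge\frac L4\sqrt{\frac1b-\frac1n}\ge4\theta.\tag{9}$$

Hence $\mu+\mathrm iA_w$ has condition number at most $3$, and the oracle only ever solves easy systems. Its answers have full support along the path, so we track the poles of rational functions in place of nonzero coordinates. For a monic polynomial $Q$, define

$$\mathcal R(Q,K)=\{p(J)Q(J)^{-1}e_0:\ \deg p\le\deg Q+K\}.$$

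**Lemma 5.** Let the roots $\lambda_1,\dots,\lambda_m$ of $Q$ satisfy $|\lambda_j|\ge4$. Suppose that $r\ge1/2$, or that $|\lambda_j-q-1/q|\ge4$ for all $j$. Then

$$\mathrm{dist}(\mathbf q,\mathcal R(Q,K))\ge(r^{3m+K+1}-o(1))\|\mathbf q\|.$$

This is a finite-dimensional form of the Blaschke product bound for approximation with prescribed poles [21]. The two constructions give the main result.

**Theorem 2.** Let $\kappa\ge2$, $\epsilon\le1/16$ and $\chi=\kappa\delta$. The complexity under Assumptions 1 and 2 is at least

$$\frac nb\max\Big\{\frac14,\ \frac{\log(1/\epsilon)}{2000\log(1+1/\chi)}\Big\}.$$

For $b\le n/2$, the bound persists when consecutive calls with the same set $S$ are counted as one, whatever finite bound is placed on the total number of calls.

The last statement covers out-of-core methods that load a block and make many calls on it.

**Corollary 1.** For $\kappa\ge2$ and $\epsilon\le1/16$, the complexity is given by (2).

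## 5 Extensions

### 5.1 Convex minimization

Without the variable $y$ we are in the setting of [2], and $\sqrt\kappa$ takes the place of $\kappa$.

**Theorem 3.** Consider minimizing an average of $n$ functions that are $L$-smooth and $\mu$-strongly convex. If $\delta\sqrt\kappa\ge8$ and $\epsilon\le1/\kappa$, the complexity is

$$\Theta\Big(\frac{\sqrt{\kappa(n-b)}}b\log\frac1\epsilon\Big).$$

### 5.2 Non-smooth case

Theorem 3 of [1] replaces Assumption 2 by the condition $\|g_i(z^0)-g_i(z^*)\|\le B$. Here $g_i(z^0)$ is the subgradient returned by the oracle, and the $g_i(z^*)$ are subgradients that sum to zero. That theorem bounds the squared error by $O(1/K)$. For minimization with single-component proximal operators, Condat et al. [22] obtain $O(1/K^2)$. We determine the optimal rate for every $b$.

**Theorem 4.** Let Assumption 1 and the condition above hold, with $B$ known and $\beta=B/(\mu\sqrt\epsilon)\ge8$. The optimal number of calls for reaching $\|\hat z-z^*\|^2\le\epsilon$ with probability $2/3$ is

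$$\Theta\Big(\frac{n+\beta\sqrt{n-b}}b\Big).$$

## 6 Conclusion and Future Works

We determined, up to absolute constants, how far joint proximal steps can improve on Point SAGA. The results count oracle calls, not arithmetic, and the hard instances have very large dimension. The complexity in moderate dimension, or for low-rank components as in policy evaluation, may be smaller. We also leave open the case $b>n/2$ when repeated calls on one set are free.

## A Proof of Lemma 1

Let $\Sigma=\sum_i\|\Delta_i-\bar\Delta\|^2\le\sum_i\|\Delta_i\|^2$. The inner products of the centered vectors over ordered pairs of distinct indices sum to $-\Sigma$. The expectation is therefore

$$\frac sn\Sigma-\frac{s(s-1)}{n(n-1)}\Sigma=\frac{s(n-s)}{n(n-1)}\Sigma.\qquad\blacksquare$$

## B Proof of Theorem 1

Condition on the state at the start of a stage, and let the inner loop run for $M$ steps, indexed by $k$. Put $a_j^*=\frac Nn\sum_{i\in S_j}g_i(z^*)$, so that $\sum_ja_j^*=0$. Define

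$$T=\|z-z^*\|^2+\gamma^2\sum_j\|a_j-a_j^*\|^2,\qquad \Phi=\frac1n\sum_i\Big(\frac\mu2\|z_i-z^*\|^2+\frac1{2\ell}\|u_i-g_i(z^*)\|^2\Big).$$

**The start of the stage.** Let $\Delta_i=u_i-g_i(z^*)$. Then $\bar\Delta=\bar u$, and step 2 gives $a_j-a_j^*=\frac Nn\sum_{i\in S_j}(\Delta_i-\bar\Delta)$. The partition is independent of the $\Delta_i$. Since one block has size $b$,

$$\sum_j\frac{|S_j|(n-|S_j|)}{n-1}\le\frac{n^2-b^2}{n-1}\le4(n-b).$$

Lemma 1 and convexity now give

$$\mathbb ET^0\le\frac1n\sum_i\|z_i-z^*\|^2+4\gamma^2N^2\delta^2\cdot\frac1n\sum_i\|\Delta_i\|^2.\tag{10}$$

Because $4\gamma^2N^2\delta^2=1/(\mu\ell)$, the right side equals $2\Phi^0/\mu$.

**One step.** The update on block $j$ satisfies

$$(z^{k+1}-z^*)+\gamma(a_j^{k+1}-a_j^*)=(z^k-z^*)+\gamma(a_j^k-a_j^*-\bar a^k).$$

The last bracket has mean zero over $j$, and its second moment is at most $\frac1N\sum_j\|a_j^k-a_j^*\|^2$. Let $D^k=\langle a_j^{k+1}-a_j^*,z^{k+1}-z^*\rangle$. Squaring both sides gives $\mathbb ET^{k+1}\le\mathbb ET^k-2\gamma\,\mathbb ED^k$.

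Each index is refreshed with probability $1/N$. By (3), the refreshed entries contribute at most $D^k/N$ to $\Phi^{k+1}$. Thus $\mathbb E\Phi^{k+1}\le(1-\frac1N)\mathbb E\Phi^k+\frac1N\mathbb ED^k$. Summing the two recursions yields

$$\sum_{k<M}\mathbb E\Phi^k\le N\Phi^0+\frac{\mathbb ET^0}{2\gamma}.\tag{11}$$

The right side is at most $N(1+2\chi)\Phi^0$, so $\mathbb E\Phi^\tau\le\Phi^0/2$.

Initially $\Phi\le\frac12(\mu+L^2/\ell)\|z^0-z^*\|^2$, and the output satisfies $\|\hat z-z^*\|^2\le2\Phi/\mu$. The claim follows. ∎

## C Proof of Lemma 2

Let $\Delta_i=u_i-g_i(z^*)$ and $\xi_k=\frac1b\sum_{i\in S}(\Delta_i-\bar\Delta)$. The vector $\xi_k$ is independent of $z^k$ and has mean zero. By Lemma 1, $\mathbb E\|\xi_k\|^2\le\frac{n-b}{b(n-1)}B^2$. With $g_S=\frac1b\sum_{i\in S}g_i$, iteration (4) says

$$g_S(z^{k+1})-g_S(z^*)+\mu(k+\delta)(z^{k+1}-z^*)=\mu(k+\delta)(z^k-z^*)+\xi_k.$$

By strong monotonicity, the left side has norm at least $\mu(k+1+\delta)\|z^{k+1}-z^*\|$. Squaring, taking expectations and summing over $k$ gives

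$$\mu^2N^2\,\mathbb E\|z^N-z^*\|^2\le\mu^2\delta^2\|z^0-z^*\|^2+\frac{N(n-b)}{b(n-1)}B^2.$$

Finally, $\mu\|z^0-z^*\|\le B$ by strong monotonicity, and $\frac{n-b}{Nb(n-1)}\le2\delta^2$. ∎

## D Proof of Lemma 3

Let the $A_i$ have order $m_0$, and put $m_1=20(2K+2)m_0$. Let $A_i$ act on $\mathbb R^{m_0\times m_1}$ by left multiplication, and let $U$ be a Haar orthogonal map of this space. The random instance has operators $UA_iU^{-1}$ and linear term $U(ce_1^\top)$. Its solution is $U(z^*e_1^\top)$, so the norms are preserved. Fix the algorithm's random bits.

**Revealing $U$.** We reveal $U$ on a growing real subspace $W$, starting from the span of $ce_1^\top$. By invariance of Haar measure, $U|_{W^\perp}$ is conditionally a uniformly random isometry onto $(UW)^\perp$. This stays true when we reveal the image or preimage of a vector determined by what is already known.

Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{2K+2}$, one for each real or imaginary part of the $K$ queries and the output.

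- Suppose the $l$-th such part has a nonzero component orthogonal to $UW$. The preimage of its direction is uniform on the unit sphere of $W^\perp$. We realize it as the normalized projection of $\Gamma_l$ onto $W^\perp$, so $W$ becomes $W+\mathrm{span}\{\Gamma_l\}$.
- Once both parts of a query $z$ are processed, $Z=U^{-1}z$ is known and lies in $W+\mathrm iW$. The preimage of the answer is $Z'=(\nu+\mathrm iA_w)^{-1}(ce_1^\top+Z/\gamma)$, or $Z'=Z$ if $\gamma=0$. We reveal $U$ on the real and imaginary parts of $Z'$ and of $A_iZ'$ for $i\in S$. This determines the whole reply, including the function values.

**Projecting onto one copy.** Let $P$ be the orthogonal projector onto the common kernel of the $\Gamma_l$ in $\mathbb R^{m_1}$. Their rows span a uniformly random subspace of dimension $m_1/20$, so $\mathbb E\|e_1-Pe_1\|^2=1/20$. By Markov's inequality, $\|Pe_1\|^2\ge1/2$ with probability at least $9/10$. On that event the real vector $h=Pe_1/\|Pe_1\|^2$ satisfies

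$$e_1^\top h=1,\qquad\|h\|^2\le2,\qquad\Gamma_lh=0\ \text{ for all } l.$$

Consider the complex span of $\{Xh:X\in W\}$. It starts as $V_0$, and steps of the first kind leave it unchanged. In a step of the second kind, $Zh$ already belongs to it, $Z'h$ is the fixed instance's answer (6) at $Zh$, and $(A_iZ')h=A_i(Z'h)$. The final span is therefore a reachable subspace $V_K$.

The preimage $\hat Z$ of the output has $\hat Zh\in V_K$. Hence

$$\mathrm{dist}^2(z^*,V_K)\le\|(\hat Z-z^*e_1^\top)h\|^2\le2\|\hat Z-z^*e_1^\top\|_F^2.\qquad\blacksquare$$

## E Proof of Lemma 4

Draw an infinite word with independent uniform letters. Let $\tau_0=0$, and let $\tau_t$ be the first position after $\tau_{t-1}$ whose letter is outside $C_t$. The increments are geometric with mean at most $2$, so $\mathbb E\tau_m\le2m$.

For $t\ge1$, every prefix that lies in $C_1^*\cdots C_t^*$ is shorter than $\tau_t$. Indeed, by induction its first $t-1$ factors end no later than position $\tau_{t-1}$, and its last factor cannot contain position $\tau_t$.

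So at least a fraction $\Pr(\tau_m\le k)$ of the words of length $k$ lie outside $C_1^*\cdots C_m^*$. The squared distance is then at least

$$\sum_{k=0}^dr^{2k}\Pr(\tau_m\le k)\ge\frac{\mathbb E\,r^{2\tau_m}-r^{2d+2}}{1-r^2}\ge\frac{r^{4m}-r^{2d+2}}{1-r^2},$$

by Jensen's inequality. Since $\|\mathbf q\|^2\le1/(1-r^2)$, the claim follows. ∎

## F Proof of Lemma 5

Write $\lambda_j=q_j+1/q_j$ with $|q_j|\le1$. Then $|\lambda_j|\ge4$ forces $|q_j|\le1/3$.

**An annihilating vector.** Represent $\psi\in\mathbb C^{d+1}$ by the polynomial $\sum_k\psi_k\zeta^k$. On vectors supported in $\{1,\dots,d-1\}$, the matrix $J$ acts as multiplication by $\zeta+1/\zeta$. Let $H_d$ be the Taylor polynomial of degree $d-2m-K-1$ of

$$H(\zeta)=\frac1{(1-\bar q\zeta)\prod_j(1-q_j\zeta)(1-\bar q_j\zeta)},$$

where, in this appendix, bars denote complex conjugates. Let $\psi$ correspond to $\zeta^{m+K+1}H_d(\zeta)$, and put $\varphi=\big(\prod_j(-q_j)\big)Q(J)\psi$.

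The vector $\psi$ is supported in $\{m+K+1,\dots,d-m\}$. If $\deg p\le m+K$, then $p(J)e_0$ is supported in $\{0,\dots,m+K\}$. As $J$ is symmetric, it follows that $\varphi^\top v=0$ for every $v\in\mathcal R(Q,K)$.

Since $-q_j(\zeta+1/\zeta-\lambda_j)=(\zeta-q_j)(1-q_j\zeta)/\zeta$, the polynomial of $\varphi$ is

$$F_d(\zeta)=\zeta^{K+1}H_d(\zeta)\prod_j(\zeta-q_j)(1-q_j\zeta).$$

On any fixed disc of radius between $1$ and $\min\{3,1/r\}$, the function $H$ is analytic and bounded independently of the $q_j$. By Cauchy's estimates, $F_d$ converges on the closed unit disc, uniformly in $\zeta$ and the $q_j$, to

$$\frac{\zeta^{K+1}}{1-\bar q\zeta}\prod_j\frac{\zeta-q_j}{1-\bar q_j\zeta}.$$

The product has modulus one on the unit circle, so Parseval's identity gives $\|\varphi\|\to(1-r^2)^{-1/2}$. The norm $\|\mathbf q\|$ has the same limit, and $\varphi^\top\mathbf q=F_d(q)$. Therefore

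$$\frac{\mathrm{dist}(\mathbf q,\mathcal R(Q,K))}{\|\mathbf q\|}\ge\frac{|F_d(q)|}{\|\varphi\|\|\mathbf q\|}\ge r^{K+1}\prod_j\Big|\frac{q-q_j}{1-\bar q_jq}\Big|-o(1).$$

**Each factor is at least $r^3$.** If $r\ge1/2$, then

$$\Big|\frac{q-q_j}{1-\bar q_jq}\Big|\ge\frac{r-|q_j|}{1-r|q_j|}\ge\frac{3r-1}{3-r}\ge r^3.$$

The last step uses $3r-1-r^3(3-r)=(1-r^2)(3r-1-r^2)\ge0$.

Now let $r<1/2$. If $|q_j|<r/2$, then $|q-q_j|\ge r/2\ge r^2$. Otherwise,

$$|q-q_j|=\frac{|\lambda_j-q-1/q|\,|qq_j|}{|1-qq_j|}\ge\frac{4\cdot r^2/2}{4/3}\ge r^2.$$

In both cases the factor is at least $\frac34r^2\ge r^3$. ∎

## G Proof of Theorem 2

Suppose that an algorithm succeeds with $K$ calls.

**The bound $K\ge n/(4b)$.** Take scalar variables and $f_i=\frac\mu2(x^2-y^2)$. Add $\pm n\mu x$, with a random sign, to one uniformly random component. Then $z^*=(\mp1,0)$. If $Kb<n/4$, the algorithm misses that component with probability above $3/4$, and its output is then independent of the sign. It fails with probability above $3/8>1/3$, a contradiction.

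**The solution on the path.** Given $\theta>0$, define $r\in(0,1)$ by $1/r-r=\mu/\theta$, and put $q=-\mathrm ir$. Direct substitution gives

$$(\mu+\mathrm i\theta J)\mathbf q=\frac\theta re_0-\mathrm i\theta q^{d+1}e_d.$$

So the solution $\xi$ of $(\mu+\mathrm i\theta J)\xi=\frac\theta re_0$ satisfies $\|\xi-\mathbf q\|\le\theta r^{d+1}/\mu=o(1)$. Note also that $1/r\le1+\mu/\theta$.

**The case $b\le n/2$.** Use (7). The edges with letter $i$ form disjoint paths, so $\|A_i\|\le L/2$. On the orthonormal vectors $\phi_0,\dots,\phi_d$, the matrix $\bar A$ acts as $\theta J$ with $\theta=L/(4\sqrt n)\ge\mu\chi/4$. Taking $c=\frac\theta r\phi_0$ gives $z^*=\sum_k\xi_k\phi_k$.

Split the calls into consecutive phases of $\lfloor n/(2b)\rfloor\ge n/(4b)$ calls. The number of phases is $m\le1+4Kb/n\le8Kb/n$. Let $C_t$ be the union of the sets used in phase $t$, so that $|C_t|\le n/2$.

The set $C_1^*\cdots C_t^*$ is closed under deleting the last letter and under appending a letter of $C_t$. Its coordinate subspace is thus invariant under $A_i$ for $i\in C_t$, and hence under the inverse in (6). By induction, $V_K$ lies in the space $\mathcal V$ of Lemma 4.

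Choose $d$ large. By Lemmas 3 and 4, the relative squared error is at least $r^{4m}/4$ with probability at least $9/10$. Success therefore requires $r^{4m}\le4\epsilon\le\sqrt\epsilon$. Since $\log(1/r)\le\log(1+4/\chi)\le4\log(1+1/\chi)$,

$$K\ge\frac n{256b}\cdot\frac{\log(1/\epsilon)}{\log(1+1/\chi)}.$$

Repeating a set changes neither the unions $C_t$ nor the indices visited. It only increases the dimension needed in Lemma 3. This proves the last statement of the theorem.

**The case $b>n/2$.** Use (8), for which $\|A_i\|\le2\theta+L/4\le L/2$. Take $c=\frac\theta re_0\otimes e$ for a real unit vector $e$. Since $\bar A=\theta J\otimes I$, we have $z^*=\xi\otimes e$.

We claim that $V_t\subseteq\mathcal R(Q_t,t)\otimes\mathbb C^{2^n}$ for a real monic polynomial $Q_t$ of degree $4t$ whose roots satisfy $|\mathrm{Re}\,\lambda|\ge4$. This holds for $Q_0=1$.

For call $t$, let $P_\pm$ be the spectral projectors of $\frac L4\sum_iw_i(E_i-\bar E)$ for the eigenvalues $\pm s$. Then

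$$(\nu+\mathrm iA_w)^{-1}=\sum_\pm\big(\nu+\mathrm i(\theta J\pm s)\big)^{-1}\otimes P_\pm .$$

Obtain $Q_t$ from $Q_{t-1}$ by adding the four roots $(\pm s\pm\mathrm i\nu)/\theta$, using $\nu=\mu$ if $\gamma=0$. By (9), their real parts have modulus at least $4$.

Over the denominator $Q_t$, the old vectors and $v'$ have numerators of degree at most $5(t-1)+4$. Applying $A_i$ raises the degree by at most one. The space is closed under conjugation because $Q_t$ and $J$ are real. This proves the claim.

The number $q+1/q=\mathrm i\mu/\theta$ is purely imaginary, so Lemma 5 applies with $m=4K$. Its exponent is $13K+1\le14K$. As before, Lemma 3 shows that success requires $r^{28K}\le4\epsilon\le\sqrt\epsilon$. Here $\mu/\theta=16/\chi$, so

$$K\ge\frac{\log(1/\epsilon)}{896\log(1+1/\chi)}.$$

Since $n/b<2$, the theorem follows. ∎

## H Proof of Corollary 1

Theorem 2 gives the lower bound. For the upper bound, Markov's inequality shows that it suffices to reduce the expected squared error by the factor $\epsilon/3$.

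If $\chi>1/3$, Theorem 1 does this with $O(N\chi\log(1/\epsilon))$ calls, and $\chi\le1/\log(1+1/\chi)$.

If $\chi\le1/3$, apply Lemma 2 with $B=L\|z^0-z^*\|$. One run of (4) costs $2N$ calls, including the gradients $u_i$. It contracts the expected squared error by $3\chi^2\le\chi$. Repeat it $\lceil\log(3/\epsilon)/\log(1/\chi)\rceil$ times, and use $\log(1/\chi)\ge\frac12\log(1+1/\chi)$. ∎

## I Proof of Theorem 3

Put $\chi=\delta\sqrt\kappa\ge8$. Gradients of $L$-smooth convex functions are $1/L$-cocoercive, so (3) holds with $\ell=L$. Theorem 1 then needs $O(N\chi\log(\kappa/\epsilon))$ calls, which is the claimed upper bound.

For the lower bound, note that $\delta\le1/2$ gives $\kappa\ge256$ and $\epsilon\le1/16$. We use components

$$f_i(v)=\frac\mu2\|v\|^2+\frac L{16}\|\mathsf D_iv\|^2-c^\top v,\qquad\|\mathsf D_i\|\le2.$$

The bound $K\ge n/(4b)$ holds as before. So does Lemma 3, with real vectors and with $\frac L8\mathsf D_i^\top\mathsf D_i$ in place of $\mathrm iA_i$.

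In both cases below, the optimality condition reduces to $(\mu+\theta(2-J))\xi=c_0e_0$, up to the two corner entries of the matrix, with $\theta\ge\mu\chi^2/32\ge2\mu$. Let $q=r<1$ solve $r+1/r-2=\mu/\theta$. Then $r\ge1/2$, and

$$\log(1/r)\le r^{-1/2}-r^{1/2}=\sqrt{\mu/\theta}\le\sqrt{32}/\chi.$$

Choose $c_0$ so that $\mathbf q$ satisfies row $0$. It then satisfies every row except the last, where the residual is $o(1)$. Hence $\|\xi-\mathbf q\|=o(1)$.

**The case $b\le n/2$.** On the tree, let $\mathsf D_iv=(v_{\omega i}-v_\omega/\sqrt n)_{|\omega|<d}$ and $c=c_0\phi_0$. The average objective is invariant under automorphisms of the rooted tree, so its minimizer has the form $v=\sum_k\xi_k\phi_k$. For such vectors, $\sum_i\|\mathsf D_iv\|^2=\sum_k(\xi_{k+1}-\xi_k)^2$. Thus $\theta=L/(8n)$.

The matrix $\mathsf D_i^\top\mathsf D_i$ couples only coordinates joined by an edge with letter $i$. The argument of Appendix G therefore gives $r^{4m}\le\sqrt\epsilon$ with $m\le8Kb/n$.

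**The case $b>n/2$.** Let $\mathsf D:\mathbb R^{d+1}\to\mathbb R^{d+2}$ be the difference operator with zero boundary values, so that $\mathsf D^\top\mathsf D=2-J$. For $v=(x,s_1,\dots,s_n)$ with $s_i\in\mathbb R^{d+2}$, set

$$\mathsf D_iv=s_i-\bar s-\frac\delta2\mathsf Dx,\qquad c=(c_0e_0,0,\dots,0).$$

The cross terms cancel in the average. So the minimizer has all $s_i=0$, and $\theta=L\delta^2/32$.

We claim that every vector of $V_t$ has $x\in\mathcal R_t$ and $s_i\in\mathsf D\mathcal R_t$. Here $\mathcal R_t=\mathcal R(Q_t,t)$, and $Q_t$ has degree $t$ with all roots in $[6,\infty)$.

In the proximal problem of call $t$, minimize over the $s_i$ first. This is the same quadratic problem in each of the $d+2$ coordinates. Each new $s_i$ is therefore a linear combination of $\mathsf Dx$ and the query's $s$-blocks, and $x$ satisfies

$$\big(\nu+\rho(2-J)\big)x\in\mathcal R_{t-1}+J\mathcal R_{t-1},$$

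where

$$\rho=\min_{\sigma\in\mathbb R^n}\Big\{\nu\|\sigma\|^2+\frac L8\sum_iw_i\Big(\sigma_i-\bar\sigma-\frac\delta2\Big)^2\Big\}>0.$$

Take $\sigma_i=\delta/2$ on a set of size $b$ containing $S$, and $\sigma_i=-\frac{\delta b}{2(n-b)}$ elsewhere. This gives $\rho\le\nu b/(4n)\le\nu/4$, so the new root $2+\nu/\rho$ is at least $6$. If $\gamma=0$, we add the root $6$.

Over the denominator $Q_t$, the answer has numerators of degree at most $2t-1$. Taking component gradients raises the degree by at most one, which proves the claim. Lemmas 3 and 5 now give $r^{2(4K+1)}\le\sqrt\epsilon$.

In both cases $K=\Omega(\frac nb\chi\log\frac1\epsilon)$, as required. ∎

## J Proof of Theorem 4

**Lower bound.** Let $R=4\sqrt\epsilon$ and $L=B/R$, so that $\kappa=\beta/4\ge2$. Scale the linear terms in Appendix G so that $\|z^*\|=R$. These instances satisfy $\|g_i(z^0)-g_i(z^*)\|\le LR=B$, and the target is relative accuracy $1/16$. Since $1/\log(1+1/\chi)\ge\chi$, the proof of Theorem 2 gives $\Omega(\frac nb(1+\delta\beta))$ calls.

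**Upper bound.** The proof of Lemma 2 uses only strong monotonicity, so it holds with subgradients. In $2N$ calls it gives a point with expected squared error at most $R_0^2=3\delta^2B^2/\mu^2$. Set every $z_i$ to this point.

Now run Algorithm 1, keeping the $u_i$ fixed at the original $g_i(z^0)$. In stage $t=0,1,\dots$, use the parameter $\chi_t=\delta B/(\mu R_t)$, where $R_t^2=2^{-t}R_0^2$.

Redefine $\Phi=\frac\mu n\sum_i\|z_i-z^*\|^2$. Inequalities (10) and (11) still hold, with strong monotonicity of $F_j$ in place of (3). Suppose that $\mathbb E\Phi\le\mu R_t^2$ at the start of stage $t$. Then (10) gives $\mathbb ET^0\le2R_t^2$, and (11) gives $\mathbb E\Phi\le\mu R_{t+1}^2$ at the end of the stage.

Stop as soon as $R_t^2\le\epsilon/3$, and apply Markov's inequality. The parameters $\chi_t$ in use grow geometrically from $1/\sqrt3$ to at most $\sqrt3\,\delta\beta$. The total number of calls is therefore $O(N(1+\delta\beta))$. ∎
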